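# The Price of Graceful Degradation in Elastic Restaking Networks

Claude

*Autonomous unpublished manuscript*

*One target is free, a whole curve is not*

## Abstract

In a restaking network, one deposit backs many services. The network is threatened both by *Byzantine* services, which slash without cause, and by an adversary who subsidizes attacks. Bar-Zur and Eyal introduced *elastic* restaking to handle the two together, and asked which slashing function is optimal.

A designer may want high resistance to subsidies in normal times and gradually less as services fail. We determine what this costs for $n$ services with a common, fixed attack threshold $\theta\in(0,1)$, when validators can split their identities. To withstand a subsidy $\beta_k$ after $k$ faults, where $\beta_k$ is non-increasing, the total stake must exceed $(\Pi+\sum_k\beta_k)/\theta$. Here $\Pi$ is the total attack prize. The bound holds for every scale-invariant rule that penalizes validators individually and cannot recognize unjust slashing. A simple submodular rule matches it.

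Elastic slashing is optimal for a single robustness target. Our main result is that, for a whole curve, it needs $\Theta(\log n/\log\log n)$ times the optimal stake in the worst case. The lower bound covers all elastic networks, however asymmetric, and a construction matches it within a factor of $3+o(1)$. If prizes are equal and each validator allocates equally to all services, the worst-case factor is $(c_\theta+o(1))\ln n$ for an explicit $c_\theta$, with $c_{1/3}\approx4.62$. If all validators share one restaking degree, it is $\Omega(n/\log^3 n)$.

## 1 Introduction

Decentralized services deter misbehavior by holding collateral, or *stake*, from their validators. Restaking [2] lets several services rely on the same stake. Each service then appears better protected, but one faulty service can destroy collateral that the others depend on.

Bar-Zur and Eyal [1] address this tension with elastic restaking. A validator allocates part of its stake to each service, and the allocations may add up to more than the stake. The ratio of their sum to the stake is the validator's *restaking degree*. After a slashing event, the remaining stake continues to back the remaining allocations. Robustness is measured by two numbers: how many services may be Byzantine, and how large a subsidy the network then withstands.

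The pairs that a network tolerates form its *safe region*. In the symmetric examples of [1, §6.2], this region is close to a rectangle. A high degree makes it tall and narrow, and a low degree makes it short and wide. One would often prefer a region that slopes down gradually. It is natural to expect that mixing degrees, or allocating asymmetrically, produces such a region at little extra cost. That work leaves open both the power of asymmetric networks and the choice of an optimal slashing function.

We show that this expectation fails, and determine by how much. In our model (§3), all services have the same fixed threshold $\theta\in(0,1)$. The designer specifies a non-increasing *profile*: the subsidy $\beta_k$ to be withstood after $k$ faults. Unless we say otherwise, the guarantee must hold even if validators split their stake among several identities.

We first find the optimal slashing function (§4). Under any rule that satisfies three basic conditions, the least stake is $(\Pi+\sum_k\beta_k)/\theta$, as an infimum. Thus only the *area* of the safe region matters. The optimum is attained by *graded slashing*, which discounts a validator's successive penalties. We call the ratio of a network's stake to this optimum its *overhead*.

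We then prove our main lower bound (§5). Let
$$L=\frac{\ln n}{\ln\ln n}.$$
There are $(1-o(1))L$ robustness targets that graded slashing meets together for essentially the price of one, while every elastic network pays for each separately. High-degree validators are wiped out after a few faults. Low-degree validators survive, but their allocations are too small to prevent an attack by the others. Each target therefore needs its own band of degrees, and each band must hold enough stake to secure nearly all services.

Next we study *uniform* networks, in which each validator allocates equally to all services (§6). For equal prizes, we find their worst-case overhead, including its leading constant. Two targets already force it. Finally, we construct asymmetric networks that match the main lower bound within a factor of $3+o(1)$, for all prizes and profiles (§7).

Our contributions are the following worst-case overheads. Here $\kappa=\ln\frac1{1-\theta}-\theta$.

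| Networks | Requirement | Worst-case overhead |
|---|---|---|
| Graded slashing | any profile | $1$ |
| Elastic | one target | $1$ |
| Elastic | any profile | between $(1-o(1))L$ and $(3+o(1))L$ |
| Uniform elastic, equal prizes | two targets, or any profile | $(\theta/\kappa+o(1))\ln n$ |
| Elastic with at most $q$ distinct degrees, $q$ fixed | $q+1$ targets | $\Omega(n^{1/q}/\log^3n)$ |

The lower bounds for elastic networks keep their orders of growth in the original model of [1], where validators cannot split. We conclude with open questions (§8).

## 2 Related Work

**Restaking networks.** The EigenLayer whitepaper [2] gives a sufficient condition for security. Durvasula and Roughgarden [3] prove tight bounds on the stake lost in cascades of attacks after a shock. Chitra and Pai [4] study how rewards and rebalancing limit such cascades.

The closest work is that of Bar-Zur and Eyal [1], whose model we use. They compute safe regions of sample networks, tune the restaking degree for a given target, and design rewards that lead all validators to one degree. They also suggest considering monotone submodular slashing functions. We identify an optimal function of this kind, and bound the stake of all elastic networks against it.

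Mamageishvili and Sudakov [5] give tight bounds on the stake that must be added to move between restaking and separate proof-of-stake protocols. Their model has neither Byzantine services nor subsidies. Zhang, Cho and Marmolejo-Cossío [7] study collateral reuse under random correlated slashing, with portfolio risk as the objective.

**Identity splitting.** We take identity splitting from Chitra, Penna and Schneider [6]. They ask whether a slashing rule can remove an attacker's incentive to split, and prove an impossibility result. We require only that attacks stay unprofitable after splitting.

**Graceful degradation.** Guarantees that weaken as faults accumulate are a classical goal in distributed computing [8]. Multi-threshold consensus [9] is a recent example. We measure the collateral that such guarantees require.

**Techniques.** Graded slashing extends a set function to partial misbehavior by the Lovász extension [10]. Our main lower bound uses Maclaurin's inequality [11]. Our construction uses overlapping partitions, in the spirit of superimposed codes [12]. We choose them by the union-bound argument familiar from expander graphs [13].

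## 3 Restaking Networks and Robustness Profiles

We recall the elastic model (§3.1), define profiles (§3.2), and describe the slashing rules that serve as our benchmark (§3.3).

### 3.1 Elastic Networks

A network $G$ has a finite set $V$ of validators and a set $S$ of $n$ services. Validator $v$ has stake $\sigma(v)>0$ and allocates $w(v,s)\in[0,\sigma(v)]$ to service $s$. Its degree is $\deg(v)=\sum_s w(v,s)/\sigma(v)$. The total stake is $T=\sum_v\sigma(v)$.

Service $s$ has prize $\pi(s)>0$. We write $\pi(A)=\sum_{s\in A}\pi(s)$ and $\Pi=\pi(S)$. All services have threshold $\theta\in(0,1)$, and any of them can be Byzantine. Asymptotic statements refer to $n\to\infty$ with $\theta$ fixed. We write $x_+=\max(x,0)$.

An *attack* specifies amounts $\alpha(v,s)\in[0,w(v,s)]$. Its set of attacked services and its cost are
$$S_\alpha=\Big\{s:\sum_v\alpha(v,s)\ge\theta\sum_v w(v,s)\Big\},\qquad C(\alpha)=\sum_v\min\Big(\sigma(v),\sum_{s\in S_\alpha}\alpha(v,s)\Big).$$
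The network is *$b$-robust* if $C(\alpha)>\pi(S_\alpha)+b$ whenever $S_\alpha\neq\emptyset$. This is the characterization of robustness in [1, §6], which we adopt as the definition.

When the services in $B$ are Byzantine, they slash their allocations and leave. The resulting network $G\searrow B$ has
$$\sigma_B(v)=\Big(\sigma(v)-\sum_{s\in B}w(v,s)\Big)_+,\qquad w_B(v,s)=\min\big(w(v,s),\sigma_B(v)\big).$$

### 3.2 Targets and Profiles

**Definition 1 (Profile).** A network meets the *target* $(k,b)$ if $G\searrow B$ is $b$-robust whenever $|B|\le k$. A *profile* is a sequence $\beta_0\ge\dots\ge\beta_K\ge0$ with $K<n$. A network meets it if it meets each target $(k,\beta_k)$ for $k\le K$. The *demand* of the profile is
$$D=\Pi+\sum_{k=0}^K\beta_k .$$

In formulas, we set $\beta_k=0$ for $k>K$. A list of targets $(k_i,b_i)$ is equivalent to the profile $\beta_k=\max\{b_i:k\le k_i\}$ with $K=\max_i k_i$. For unit prizes, the target $(k,b)$ is exactly $(k/\theta,b)$-robustness in the sense of [1]. We return to unequal prizes at the end of §4.

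**Definition 2 (Splitting).** To *split* $v$ is to replace it by finitely many *pieces* with stakes $x_i\sigma(v)$ and allocations $x_iw(v,\cdot)$, where $x_i>0$ and $\sum_i x_i=1$. A network meets a profile *under splitting* if every network obtained from it by splitting validators meets the profile.

Splitting commutes with $\searrow$, so it does not matter whether it happens before or after the faults.

### 3.3 General Slashing Rules

A *slashing rule* specifies the state of a network after each sequence of faults. The state gives each validator's remaining stake, its allocations, and its penalty as a function of its own misbehavior. The cost of an attack is the sum of the penalties, and robustness is defined as before. We impose three conditions.

- **(R1) Limited liability.** A penalty is at most the remaining stake, and is zero in the absence of misbehavior.
- **(R2) Indistinguishability.** When $s$ becomes Byzantine, each validator loses what it would have lost by attacking only $s$ with its full allocation.
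- **(R3) Scale invariance.** In every state, an $x$-fraction piece of a validator has $x$ times its stake and allocations, and pays $x$ times the penalty for $x$ times the misbehavior. Splitting does not affect other validators.

Elastic slashing satisfies all three. A general rule may depend on the prizes, the profile and the order of the faults, and it may reassign allocations after each fault.

## 4 Graded Slashing Is Optimal

Graded slashing charges for each service's prize, and adds a surcharge that decreases with the number of earlier slashes.

**Definition 3 (Graded Slashing).** After $k$ faults, a validator with initial stake $\sigma(v)$ allocates $\sigma(v)(\pi(s)+\beta_k)/D$ to each remaining service $s$. Suppose it uses a fraction $x_s$ of its allocation on each attacked service $s$. Sort these fractions as $x_{(1)}\ge x_{(2)}\ge\cdots$. Its penalty is
$$\frac{\sigma(v)}D\Big(\sum_s\pi(s)x_s+\sum_{i\ge1}\beta_{k+i-1}\,x_{(i)}\Big).\tag{1}$$

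Being fully slashed by a set $X$ of services therefore costs a fraction $(\pi(X)+\beta_0+\dots+\beta_{|X|-1})/D$ of the initial stake. This is a monotone submodular function of $X$.

**Theorem 1.** *Fix any prizes and any profile.*

*(a) Under any rule satisfying (R1)–(R3), meeting the profile requires $T>D$. Meeting it under splitting requires $T>D/\theta$.*

*(b) Graded slashing satisfies (R1)–(R3). It meets the profile under splitting for every distribution of stake with $T>D/\theta$.*

The proofs for this section are in Appendix A. In view of the theorem, we define the *overhead* of a network as $\theta T/D$. For a single target, elastic slashing is just as good.

**Proposition 1.** *For any prizes and a single target $(K,b)$, every elastic network with $T>D/\theta$ and allocations $w(v,s)=\sigma(v)(\pi(s)+b)/D$ meets the target under splitting.*

**A sample network.** Take 15 unit-prize services, $\theta=1/3$ and $T=150$, as in [1, Fig. 5]. Graded slashing meets every profile with $\sum_k\beta_k<35$. For example, it withstands a subsidy of 20 with no faults and a subsidy of 1 with up to 14 faults. With identical elastic validators that allocate equally, the first target needs a total allocation above 63 for each service. Surviving 14 faults then needs $T>882$.

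**Weighted faults.** In [1], a target $(f,b)$ bounds the weight $\pi(B)/\theta$ by $f$. Replace it by $(k,b)$, where $k<n$ is the largest number of cheapest services whose weight is at most $f$. The new target implies the old one. Moreover, the proof of Theorem 1(a) uses only one order of faults, which can be the order of increasing prize. The optimum is thus the same for the old and new targets. Consequently, Theorem 1 and our upper bounds also apply to weighted targets.

## 5 A Lower Bound for All Elastic Networks

We now show that an elastic network can be forced to pay for each target separately. In this section all prizes are 1. The proofs are in Appendix B.

Take integers $r\ge1$ and $\rho\ge2$ with $\rho^{r-1}<n$, and a real $\lambda\ge1/(1-\theta)$. Put $k_i=\rho^{i-1}$ for all $i\ge1$, and consider the targets
$$(k_i,b_i),\qquad b_i=\frac{n}{\lambda rk_i},\qquad i=1,\dots,r.\tag{2}$$
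Their demand satisfies
$$n\le D\le n+\sum_{i=1}^r(k_i+1)b_i\le(1+2/\lambda)n.$$
For large $\lambda$, graded slashing meets all of them with barely more stake than plain security requires.

A validator of degree $d>0$ survives about $n/d$ random faults. We group validators by this lifetime. For $j\ge1$, *band $j$* consists of the validators with
$$k_j/\lambda<n/\deg(v)\le k_{j+1}/\lambda .$$
Since $\deg(v)\le n$ and $\lambda>1$, every validator of positive degree belongs to a band. Let $T_j$ be the stake in band $j$.

**Lemma 1.** *If an elastic network meets the targets (2), then for each $i\le r$,*
$$n-k_i\le\gamma\,(T_i+e^{-\lambda}T)+\lambda^3r\sum_{j>i}\rho^{\,i-j}\,T_j\tag{3}$$
*with $\gamma=1$. If it meets them under splitting, then (3) holds with $\gamma=\theta/(1-1/\lambda)$.*

For suitable $\lambda$ and $\rho$, stake outside band $i$ contributes almost nothing to (3). Summing over the targets gives the lower bound.

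**Theorem 2.** *There is $r_n=(1-o(1))L$ with the following property. For every $1\le r\le r_n$, there are $r$ targets on $n$ unit-prize services, with demand $D=(1+o(1))n$, such that every elastic network that meets them has*
$$T\ge(1-o(1))\,rD.$$
*If it meets them under splitting, then $T\ge(1-o(1))\,rD/\theta$. The error terms are uniform in $r$.*

A network with few distinct degrees must leave some band empty, which costs much more.

**Corollary 1.** *For each fixed $q\ge1$, there are $q+1$ targets on $n$ unit-prize services such that every elastic network that meets them with at most $q$ distinct restaking degrees has overhead $\Omega(n^{1/q}/\log^3n)$. This holds even without splitting.*

The equilibrium of the reward scheme in [1, §8] has $q=1$. Whichever degree the designer selects, two targets can thus force a nearly linear overhead.

## 6 The Uniform Case

A network is *uniform* if $w(v,s)$ does not depend on $s$. Its validators may still have different stakes and degrees. We first describe a family of such networks (§6.1), and then determine the worst-case overhead of the whole class (§6.2). The proofs are in Appendix C.

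### 6.1 Ladders

Let $W_0\ge W_1\ge\cdots$ be a sequence that is eventually zero. Its *ladder* has one validator for each $t\ge1$ with $a_t=W_{t-1}-W_t>0$. This validator has stake $ta_t$ and allocates $a_t$ to every service. It keeps its full allocation until the $t$-th fault, which exhausts its stake. The ladder therefore allocates $W_k$ to each service after $k$ faults, and its total stake is $\sum_kW_k$.

**Lemma 2.** *Consider an elastic network that contains a ladder, possibly split, after $k$ faults. Suppose that in some attack the ladder uses at least $\theta W_k$ on each service of a set $A\subseteq S_\alpha$. Then the attack costs at least*
$$\sum_{i=0}^{|A|-1}\big(W_{k+i}-(1-\theta)W_k\big)_+ .\tag{4}$$

This bound is weak just before a steep drop in $W$. We therefore smooth the profile before building a ladder for it.

**Lemma 3.** *For every profile there is a non-increasing function $\varphi:[0,\infty)\to[0,\beta_0]$ such that $\varphi(k)\ge\beta_k$ for all $k$, the function $(x+1)^2\varphi(x)$ is non-decreasing, and $\sum_{k\ge0}\varphi(k)\le2\sum_k\beta_k$.*

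### 6.2 The Worst-Case Overhead

The weakness before a steep drop is real. A nearly exhausted validator still has its full allocations and has little left to lose. If such validators hold a $\theta$ fraction of the allocation, they can attack all services cheaply. Once allocations are small compared with the total prize, each constant-factor decline in them must therefore consume stake comparable to that prize.

**Theorem 3.** *Let all prizes be 1, and let $\kappa=\ln\frac1{1-\theta}-\theta$.*

*(a) Every profile is met under splitting by a uniform elastic network with $T\le(1+o(1))\,D\ln n/\kappa$.*

*(b) There are two targets such that every uniform elastic network that meets them under splitting has $T\ge(1-o(1))\,D\ln n/\kappa$. Without splitting, the same bound holds with $\kappa+\theta$ in place of $\kappa$.*

In particular, one cannot always meet two targets by taking the union of the validators of the two networks from Proposition 1. That union is uniform and has bounded overhead.

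## 7 A Matching Asymmetric Construction

Asymmetric allocations save a factor of order $\log\log n$ over uniform ones in the worst case. By Theorem 2, they cannot save more.

**Theorem 4.** *For any prizes and any profile on $n$ services, there is an elastic network that meets the profile under splitting and has overhead at most $(3+o(1))L$. The error term depends only on $n$ and $\theta$.*

The construction has two parts. The first is a thin ladder, which deters subsidies but has too little stake to protect all prizes.

The second part consists of *guards*. A guard allocates its entire stake to each service in some group, and has enough stake to protect that group alone. One fault in the group removes it completely, so it is never nearly exhausted. Guards come in layers, and each layer partitions the services. We show that $(3+o(1))L$ random layers suffice: after any set of faults, the services left without a strong guard have so little total prize that the ladder protects them. The proof is in Appendix D.

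**Corollary 2.** *Under splitting, the optimal overhead of elastic networks, in the worst case over prizes and profiles, lies between $(1-o(1))L$ and $(3+o(1))L$. Without splitting, the worst-case ratio between the optimal elastic stake and the optimal stake over all rules satisfying (R1)–(R3) is also $\Theta(L)$.*

*Proof.* The first claim combines Theorems 2 and 4. The second follows from the same theorems, since by Theorem 1 the optimum over all rules lies between $D$ and $D/\theta$. ∎

## 8 Conclusion

For a common threshold and validators that can split, the optimal cost of a safe region depends only on the total prize and the region's area. Graded slashing attains this cost. Elastic slashing attains it for rectangles, but loses a factor of $\Theta(\log n/\log\log n)$ for the worst shapes, whatever allocations are used.

Theorem 1 is exact for every $n$. In contrast, the lower-order terms in Theorem 4 are large, and its purpose is to show that Theorem 2 has the right order. We have not determined the leading constant between 1 and 3, or whether two targets can always be met by an asymmetric elastic network with bounded overhead. We also leave open the optimal rule for unequal thresholds.

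## A Proofs Deferred from Section 4

**Proof of Theorem 1.**

*Part (a).* Fix an order $s_1,\dots,s_n$ of the services. Let $R_k$ be the total stake left after $s_1,\dots,s_k$ fail in this order, so $R_0=T$. Split every validator into pieces of fractions $\theta$ and $1-\theta$.

After $k<K$ faults, let the $\theta$-pieces attack $s_{k+1}$ with their full allocations. The attack reaches the threshold, and by (R1)–(R3) it costs $\theta(R_k-R_{k+1})$. Robustness gives
$$\theta(R_k-R_{k+1})>\pi(s_{k+1})+\beta_k .$$
After $K$ faults, let the same pieces attack all remaining services. By (R1) and (R3),
$$\theta R_K>\pi(\{s_{K+1},\dots,s_n\})+\beta_K .$$
Adding these inequalities gives $\theta T>D$. Without splitting, let whole validators carry out the same attacks. This gives $T>D$.

*Part (b).* Let Byzantine services slash as (R2) prescribes. By (1), if the $(k+1)$-st fault is $s$, it costs $v$ exactly $\sigma(v)(\pi(s)+\beta_k)/D$. After a set $B$ of $k$ faults, $v$ is left with
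$$\frac{\sigma(v)}D\Big(\pi(S\setminus B)+\sum_{j\ge k}\beta_j\Big).$$
This bounds both its allocations and the penalty (1), so (R1) holds. Condition (R3) is immediate. Splitting gives another graded network with the same total stake, so it suffices to prove robustness for an arbitrary stake distribution.

Consider an attack after $k$ faults with attacked set $A\ne\emptyset$. Let $x_{v,s}$ be the fraction of its allocation that $v$ uses on $s$. Allocations are proportional to initial stakes, so $\sum_v\sigma(v)x_{v,s}\ge\theta T$ for each $s\in A$. Fix $s_0\in A$. By (1), the cost is at least
$$\sum_v\frac{\sigma(v)}D\Big(\sum_{s\in A}\pi(s)x_{v,s}+\beta_kx_{v,s_0}\Big)\ge\frac{\theta T}D\big(\pi(A)+\beta_k\big)>\pi(A)+\beta_k.\tag{5}$$
∎

**Proof of Proposition 1.** Here $D=\Pi+(K+1)b$. After a set $B$ of at most $K$ faults, $v$ has stake at least $\sigma(v)(\pi(S\setminus B)+b)/D$, so its remaining allocations are unchanged. Use the notation of the previous proof. Both the remaining stake of $v$ and the total amount it uses on $A$ are at least
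$$\frac{\sigma(v)}D\Big(\sum_{s\in A}\pi(s)x_{v,s}+b\,x_{v,s_0}\Big).$$
Its cost is the smaller of the two, so (5) applies with $\beta_k=b$. Splitting preserves the form of the allocations. ∎

## B Proofs Deferred from Section 5

We use Maclaurin's inequality [11] in the following form. If $z_1,\dots,z_n\ge0$ have mean $\bar z$, and $B$ is a uniformly random $k$-subset of the indices, then $\mathbb E\prod_{s\in B}z_s\le\bar z^{\,k}$.

**Proof of Lemma 1.** Fix $i\le r$.

*Earlier bands are nearly wiped out.* Let $B$ be a uniformly random set of $k_i$ services. For a validator $v$, put $y_s=w(v,s)/\sigma(v)\in[0,1]$. Then
$$\frac{\mathbb E\,\sigma_B(v)}{\sigma(v)}=\mathbb E\Big(1-\sum_{s\in B}y_s\Big)_+\le\mathbb E\prod_{s\in B}(1-y_s)\le\Big(1-\frac{\deg(v)}n\Big)^{k_i}.$$
If $v$ is in a band $j<i$, then $\deg(v)/n\ge\lambda/k_i$, and the right side is at most $e^{-\lambda}$. We can therefore fix $B$ so that these bands retain at most $e^{-\lambda}T$ in total.

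*Later bands allocate little.* The allocations of band $j$, summed over all services, are at most $\lambda nT_j/k_j$. Call a service *covered* if the bands $j>i$ together allocate more than $b_i/\lambda$ to it in $G$. The number of covered services is at most
$$\frac\lambda{b_i}\sum_{j>i}\frac{\lambda nT_j}{k_j}=\lambda^3r\sum_{j>i}\rho^{\,i-j}T_j .\tag{6}$$

*The attack.* Let $A$ be the set of services outside $B$ that are not covered. In $G\searrow B$, every service has total allocation above $b_i$. Otherwise all validators could attack it together at cost at most $b_i$, contradicting the target. Faults never increase allocations. Hence the bands $j\le i$ hold at least a fraction $1-1/\lambda\ge\theta$ of the allocation of every service in $A$.

These bands can attack all of $A$ at cost at most $T_i+e^{-\lambda}T$. With splitting, it suffices to use a $\theta/(1-1/\lambda)$ fraction of each of their validators. In either case, robustness gives $|A|\le\gamma(T_i+e^{-\lambda}T)$. Adding (6) yields (3). ∎

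**Proof of Theorem 2.** For large $n$, set
$$\lambda=2\ln\ln n,\qquad\rho=\lceil\lambda^4\ln n\rceil+1,\qquad r_n=\lfloor\ln n/\ln\rho\rfloor=(1-o(1))L .$$
Take the targets (2) with $r\le r_n$. Then $r\le\ln n$, $k_r\le n/\rho$ and $D=(1+o(1))n$. Sum (3) over $i=1,\dots,r$. Since $\sum_{i<j}\rho^{i-j}\le1/(\rho-1)$, we get
$$rn\Big(1-\frac1\rho\Big)\le\gamma(1+re^{-\lambda})T+\frac{\lambda^3r}{\rho-1}T\le\Big(\gamma\Big(1+\frac1{\ln n}\Big)+\frac1\lambda\Big)T .$$
The coefficient of $T$ is $1+o(1)$ without splitting and $\theta+o(1)$ with it. ∎

**Proof of Corollary 1.** Set $r=q+1$, $\lambda=\ln n$ and $\rho=\lfloor(n/2)^{1/q}\rfloor$, so that $k_r\le n/2$. At most $q$ bands are non-empty, so $T_i=0$ for some $i\le r$. For this $i$, inequality (3) with $\gamma=1$ gives
$$\frac n2\le\Big(\frac1n+\frac{\lambda^3r}\rho\Big)T .$$
Hence $T=\Omega(n^{1+1/q}/\log^3n)$, while $D=(1+o(1))n$. ∎

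## C Proofs Deferred from Section 6

**Proof of Lemma 2.** Assume $A\ne\emptyset$. Let $v$ be a piece of ladder validator $t>k$, with allocation $a_v$ to each service. Its remaining stake is $\ell_va_v$, where $\ell_v=t-k$. Let $\bar\alpha_v\le a_v$ be the average of $\alpha(v,s)$ over $s\in A$. The piece pays at least
$$\min(\ell_va_v,|A|\bar\alpha_v)\ge\bar\alpha_v\min(\ell_v,|A|).$$
The total cost is therefore at least
$$\sum_{i=0}^{|A|-1}\ \sum_{v:\ell_v>i}\bar\alpha_v .$$
By assumption, $\sum_v\bar\alpha_v\ge\theta W_k$. The pieces with $\ell_v\le i$ have total allocation $W_k-W_{k+i}$. The inner sum is thus at least $W_{k+i}-(1-\theta)W_k$, and it is also non-negative. ∎

**Proof of Lemma 3.** Let
$$\varphi(x)=\sum_{j=0}^K(\beta_j-\beta_{j+1})\min\Big(1,\frac{(j+1)^2}{(x+1)^2}\Big).$$
Each term has both monotonicity properties, and $\varphi(0)=\beta_0$. At $x=k$, the terms with $j\ge k$ sum to $\beta_k$. The $j$-th minimum, summed over all integers $x\ge0$, is at most $(j+1)+(j+1)^2\sum_{i>j+1}i^{-2}\le2(j+1)$. Finally, $\sum_j(j+1)(\beta_j-\beta_{j+1})=\sum_j\beta_j$. ∎

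**Proof of Theorem 3(a).** Let $\eta=1/\sqrt{\ln n}$ and
$$W(x)=(1+\eta)\Big(\frac n{\kappa(x+1)}+\frac1\theta+\frac{\varphi(x)}{\eta\theta}\Big).$$
Take the ladder with $W_k=W(k)$ for $k<2n$ and $W_k=0$ afterwards. By Lemma 3, its stake is at most $(1+o(1))\,n\ln n/\kappa+O(D/\eta)$. Since $n\le D$, this is within the claimed bound.

Consider an attack of cost $C$ with attacked set $A\ne\emptyset$, after $k<n$ faults. Put $m=k+1$ and $h=\min(n,m\theta/(1-\theta))$. The terms of (4) are non-increasing, so
$$C\ge\frac{|A|}n\sum_{i=0}^{n-1}\big(W_{k+i}-(1-\theta)W_k\big)_+\ge\frac{|A|}n\int_0^h\big(W(k+x)-(1-\theta)W(k)\big)\,dx .$$

Let $F$ be any of the three summands of $W$. Since $(x+1)^2F(x)$ is non-decreasing, its contribution to the integral is at least
$$F(k)\int_0^h\Big(\frac{m^2}{(m+x)^2}-(1-\theta)\Big)dx=F(k)\,h\Big(\frac m{m+h}-(1-\theta)\Big)\ge0 .$$
If $h=n$, the constant summand contributes $(1+\eta)n$. Otherwise $h=m\theta/(1-\theta)$, and the first summand contributes
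$$(1+\eta)\frac n\kappa\Big(\ln\frac{m+h}m-(1-\theta)\frac hm\Big)=(1+\eta)n .$$
Thus $|A|\le C/(1+\eta)$. The first term of (4) also gives $C\ge\theta W_k>(1+\eta)\beta_k/\eta$. Together, these imply $|A|+\beta_k<C$. ∎

**Proof of Theorem 3(b).** Take the targets $(k_1,b)$ and $(K,0)$, where
$$k_1=\lceil\ln^3n\rceil,\qquad b=n/\ln^4n,\qquad K=\lfloor n/\ln n\rfloor .$$
Their demand is $(1+o(1))n$. We may assume $T\le n\ln^2n$, since otherwise the bound already holds for large $n$. Let $\xi=1$ if splitting is allowed, and $\xi=0$ otherwise.

*The allocation sequence.* Ignore validators with zero allocation. Let $v$ allocate $a_v$ to each service, and put $\ell_v=\sigma(v)/a_v$. For every integer $j\ge0$, define
$$w_j(v)=a_v\min\big(1,(\ell_v-j)_+\big),\qquad W_j=\sum_vw_j(v).$$
After $k$ faults, $v$ has allocation $w_k(v)$ and stake $\sum_{j\ge k}w_j(v)$. The sequence $W_j$ is non-increasing and sums to at most $T$, so $W_j\le T/(j+1)$. The first target forces $W_{k_1}>b$.

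*One attack for each level.* Fix $y\in[T/K,b]$, and let $k$ be the last index with $W_k>y$. Then $k_1\le k<K$ and $W_k\le n/\ln n$.

Order the validators by increasing $\ell_v$. Let $U$ be the shortest prefix whose allocation after $k$ faults is at least $\theta W_k$, and let $z$ be its last member. If $\xi=1$, keep in $U$ only enough of $z$ to make this allocation exactly $\theta W_k$. Put $U_j=\sum_{v\in U}w_j(v)$. After $k$ faults, $U$ can attack all remaining services, so the second target gives
$$\sum_{j\ge k}U_j>n-K.\tag{7}$$

Let $j^*$ be the last index with $U_{j^*}>0$, so that $\ell_z>j^*$. Suppose $k<j<j^*$. Then $z$ and all later validators still have their full allocations after $j$ faults. By minimality of the prefix, these allocations total more than $(1-\theta)W_k$. Hence $(1-\theta)y<W_j\le y$. If $\xi=1$, we also have $U_j=W_j-(1-\theta)W_k$. In both cases,
$$U_j\le W_j-\xi(1-\theta)y.$$
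The terms $j=k$ and $j=j^*$ contribute at most $2W_k$ to (7). Therefore
$$\sum_{j:\,(1-\theta)y<W_j\le y}\big(W_j-\xi(1-\theta)y\big)\ge n-\frac{3n}{\ln n},\tag{8}$$
where we used that every term on the left is non-negative.

*Integrating over levels.* Integrate (8) against $dy/y$ over $[T/K,b]$. An index $j$ with $W_j>0$ contributes at most
$$\int_{W_j}^{W_j/(1-\theta)}\big(W_j-\xi(1-\theta)y\big)\frac{dy}y=W_j\Big(\ln\frac1{1-\theta}-\xi\theta\Big).$$
Since $bK/T\ge n/(2\ln^7n)$ for large $n$, we obtain
$$\Big(\ln\frac1{1-\theta}-\xi\theta\Big)T\ge\Big(n-\frac{3n}{\ln n}\Big)\ln\frac{bK}T\ge(1-o(1))\,n\ln n .$$
∎

## D Proofs Deferred from Section 7

We prove Theorem 4 by defining the network (§D.1), choosing its partitions (§D.2), and bounding the cost of every attack (§D.3).

Scale the prizes and the profile so that $D=1$. Set
$$\lambda=\lceil\ln\ln n\rceil,\qquad\rho=\Big\lfloor\frac{(\ln n)^{1/3}}{\lambda^7}\Big\rfloor,\qquad\varepsilon=\frac1{\lambda^{12}\rho^3},\qquad c=\frac1{\theta(1-4/\lambda)} .$$
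Then $1/\varepsilon$ is an integer, $1/\varepsilon=(1-o(1))\ln n/\lambda^9$, and $\log_\rho n=(3+o(1))L$. We take $n$ large enough that $\rho\ge2$, $\lambda\ge24/\theta^2$, $\lambda^5\ge c$ and $e/\varepsilon\le e^\lambda$.

With $\varphi$ from Lemma 3, let
$$u_k=\varphi(k)+\frac\varepsilon{k+1}.$$
The sequence $u_k$ is non-increasing, $(k+1)^2u_k$ is non-decreasing, and $\beta_k<u_k\le2$.

### D.1 The Network

A *guard* of a set $P\subseteq S$ allocates its entire stake to each service in $P$, and nothing elsewhere. It loses all its stake if a service in $P$ is Byzantine, and is otherwise unaffected by faults.

A *layer* with parameters $(t,g)$ is given by a labeling $S\to\{1,\dots,t\}$. For each non-empty label class $P$, it has a guard of $P$ with stake $c\,\pi(P)+g$. The stake of the layer is at most $c+tg$.

For $i\ge0$, *block $i$* consists of the integers $k$ with $2^i\le k+1<2^{i+1}$. Call it *heavy* if it contains some $k<n$ with $\varphi(k)>\varepsilon/(k+1)$. If block $i\ge1$ is heavy, then $\varphi$ sums to at least $2^{i-1}\varepsilon/2^{i+1}=\varepsilon/4$ over block $i-1$. Since $\sum_k\varphi(k)\le2$, there are at most $1+8/\varepsilon$ heavy blocks.

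The network has four parts.

1. **A ladder**, with $W_k=\lambda^3u_k$ for $k<2n$ and $W_k=0$ afterwards. Its stake is at most $\lambda^3(2+\varepsilon(1+\ln 2n))=O(\lambda^{12})$.
2. **Private guards.** Each singleton $\{s\}$ has a guard with stake $\lambda^5\pi(s)$. Their total stake is at most $\lambda^5$.
3. **Regular layers.** For $j=1,\dots,\lceil\log_\rho n\rceil+2$, there is a layer with $t=\lambda^6\rho^j$ and $g=2/(\lambda t)$. Their total stake is at most $(c+2/\lambda)(\log_\rho n+3)=(3+o(1))L/\theta$.
4. **Extra layers.** For each heavy block $i$, there is a layer with $t=\lceil1/u\rceil$ and $g=\lambda^5u$, where $u=u_{2^i-1}$. Each has stake at most $c+3\lambda^5$. Their total stake is $O(\lambda^5/\varepsilon)=O(\ln n/\lambda^4)$.

Parts 1, 2 and 4 have stake $o(L)$, so $T\le(3+o(1))L/\theta$. Every guard of a set $P$, including each private guard, has stake at least $c\,\pi(P)$.

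### D.2 Choosing the Labelings

**Lemma 4.** *For each $0\le k<n$, with $m=k+1$, there is a set $\mathcal J_k$ of one or two layers, chosen independently of the labelings, such that:*

*(i) each of them has $g\ge\lambda^5u_k$ and $t\le m/\varepsilon$;*

*(ii) the product of $m/t$ over these layers is at most $4mu_k$.*

*Proof.* If $k$ lies in a heavy block, take that block's extra layer. The monotonicity properties of the sequence give $u_k\le u\le4u_k$. Hence $g\ge\lambda^5u_k$ and $m/t\le mu\le4mu_k$. Also $1/u\le1/u_k\le m/\varepsilon$, which is an integer, so $t\le m/\varepsilon$.

Otherwise $\varepsilon\le mu_k\le2\varepsilon$. Let $j=\lceil\log_\rho m\rceil$, so that $m\le\rho^j<\rho m$. Take the regular layers $j+1$ and $j+2$. Both have $t\le\lambda^6\rho^3m=m/(\lambda^6\varepsilon)$, and hence $g\ge2\lambda^5\varepsilon/m\ge\lambda^5u_k$. The product in (ii) equals $m^2/(\lambda^{12}\rho^{2j+3})\le\varepsilon\le mu_k$. ∎

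Let $|B|=k<n$. A service $s$ is *exposed* by $B$ if $\pi(s)\le u_k$ and, in every layer of $\mathcal J_k$, the class of $s$ meets $B$.

**Lemma 5.** *The labelings can be chosen so that, for every $k<n$ and every $B$ of size $k$, the services exposed by $B$ have total prize at most $3\lambda(k+1)u_k$.*

*Proof.* Choose all labels uniformly and independently. Fix $k$, put $m=k+1$, and fix a set of at most $m$ labels in each layer of $\mathcal J_k$. By Lemma 4(i), the number of such choices is at most
$$\Big(\sum_{i\le m}\binom{m/\varepsilon}{i}\Big)^2\le(e/\varepsilon)^{2m}\le e^{2\lambda m}.$$

Let $Z$ be the sum of $\pi(s)/u_k$ over the services with $\pi(s)\le u_k$ whose labels in $\mathcal J_k$ all lie in the fixed sets. It is a sum of independent variables in $[0,1]$. By Lemma 4(ii) and $\Pi\le1$, we have $\mathbb EZ\le4m$. Since $e^x\le1+(e-1)x$ on $[0,1]$,
$$\mathbb Ee^Z\le e^{(e-1)4m}\le e^{7m},\qquad\text{so}\qquad\Pr[Z>3\lambda m]\le e^{(7-3\lambda)m}.$$
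A union bound over all $k$ and all choices gives failure probability at most $\sum_{m\ge1}e^{(7-\lambda)m}<1$. Fix labelings for which no choice fails. For a given $B$, apply the bound to the sets of labels that occur in $B$. ∎

### D.3 Robustness

Fix the labelings from Lemma 5. Let $B$ be a set of $k<n$ faults, and put $m=k+1$. Consider an attack in any split of $G\searrow B$, with attacked set $A\ne\emptyset$ and cost $C$. We show that $\pi(A)+\beta_k<C$. We repeatedly use the fact that each piece pays at least the amount it uses on any one attacked service.

**Services paid for by guards.** Call a surviving guard *engaged* if, on some service in $A$, its pieces together use at least a fraction $\theta(1-1/\lambda)$ of its stake. The pieces of an engaged guard of $P$ pay at least
$$\theta(1-1/\lambda)\,c\,\pi(P)=\frac{1-1/\lambda}{1-4/\lambda}\,\pi(P)\ge\frac{\pi(P)}{1-3/\lambda}.$$
Let $A_1$ consist of the attacked services that belong to the set of some engaged guard. Summing over the engaged guards gives
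$$\pi(A_1)\le(1-3/\lambda)\,C.\tag{9}$$

**The other services are exposed.** Let $s\in A_2=A\setminus A_1$. Let $Y$ be the total stake of its surviving guards, and let $x\le W_k$ be the amount that the ladder uses on $s$. No guard of $s$ is engaged, so
$$x+\theta(1-1/\lambda)Y\ge\theta(W_k+Y),\qquad\text{that is,}\qquad x\ge\theta W_k+\theta Y/\lambda .$$
This has two consequences. First, $x\ge\theta W_k$, so Lemma 2 applies to $A_2$. Second, $Y<\lambda W_k/\theta\le\lambda^5u_k$.

The private guard of $s$ survives, so $\pi(s)<u_k$. By Lemma 4(i), no guard of $s$ in a layer of $\mathcal J_k$ survives. Hence $s$ is exposed. Lemma 5 now gives
$$\pi(A_2)\le\min\big(|A_2|u_k,\,3\lambda mu_k\big)\le3\lambda u_k\min(|A_2|,m).\tag{10}$$

**The ladder pays for exposed services.** For integers $0\le i\le\theta m/4$, we have $k+i<2n$ and
$$W_{k+i}\ge\Big(\frac m{m+i}\Big)^2W_k\ge\Big(1-\frac{2i}m\Big)W_k\ge\Big(1-\frac\theta2\Big)W_k .$$
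So at least $\min(|A_2|,\theta m/4)$ terms of (4) are at least $\theta W_k/2$. By Lemma 2 and (10),
$$C\ge\frac{\theta^2}8\lambda^3u_k\min(|A_2|,m)\ge\frac{\theta^2\lambda^2}{24}\,\pi(A_2)\ge\lambda\,\pi(A_2).\tag{11}$$

**The subsidy.** Every remaining service has total allocation at least $W_k$, and at least one is attacked. Therefore
$$C\ge\theta W_k=\theta\lambda^3u_k>\lambda\beta_k.\tag{12}$$

Combining (9), (11) and (12),
$$\pi(A)+\beta_k<\Big(1-\frac3\lambda+\frac1\lambda+\frac1\lambda\Big)C<C .$$
The network thus meets the profile under splitting, which proves Theorem 4. ∎
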